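# FINITE-TIME BLOW-UP OF THE STRESS IN ISOTROPIC, PRESSURE-DEPENDENT ELASTOPLASTICITY WITH LINEAR HARDENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that smooth data do not imply bounded stresses in three-dimensional quasi-static elastoplasticity with linear isotropic hardening. For arbitrary positive material constants and every sufficiently small $\gamma>0$, we construct a convex isotropic yield function and a smooth boundary displacement with the following property. A homogeneous body, starting from the virgin state and free of volume forces, develops in finite time a stress which grows like $|x|^{-\gamma}$ at an interior point. The yield function equals that of von Mises below any prescribed mean stress. At higher tension it is pressure dependent and has a vertex. The same fields solve every implicit Euler discretization, including the one-time-step problem. As consequences, we obtain a Newton step for a smooth load increment whose trial stress is not in $L_3$, and a non-Lipschitz minimizer of a smooth, uniformly convex, isotropic energy of the linearized strain.

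**Key words.** plasticity, linear hardening, regularity, singular solutions, Moreau's theorem, Newton's method

**AMS subject classifications.** 74C05, 74G70, 35B65, 49N60, 49M15

## 1. Introduction

We consider small strain elastoplasticity with linear isotropic hardening and a convex yield function. Its existence and uniqueness theory is classical [9, 11]. Gruber and Valdman [7] solve the one-time-step problem for the von Mises yield function by a slant Newton method. In the spatially continuous case, their analysis assumes that the yield function of the trial stress lies in $L_{2+\epsilon}$, and they call for a further study of regularity. This raises a basic question: how integrable are the stresses and trial stresses of a hardening body if all data are smooth?

The known general results stop short of boundedness. For the static problem, some integrability exponent larger than two is available [10]. For standard evolution models, the stress lies in $H^1_{\rm loc}$ [1, 4], hence locally in $L_6$. Partial regularity for the deformation theory is treated in [6].

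Singular solutions are known in the calculus of variations, beginning with Nečas [14]. Šverák and Yan [15] found minimizers of smooth uniformly convex integrals with unbounded gradients, for maps $\mathbb R^3\to\mathbb R^5$ and $\mathbb R^4\to\mathbb R^3$. Mooney and Savin [12] found a Lipschitz minimizer $\mathbb R^3\to\mathbb R^2$ which is not $C^1$. Recent examples concern Hessian-dependent [3] and polyconvex [8] integrands. These examples do not apply to isotropic plasticity. There the material sees only the symmetric gradient of a map $\mathbb R^3\to\mathbb R^3$, its response commutes with rotations, and a flow rule has to hold along the whole loading history.

The main result of this paper, Theorem 5.1, is that the stress can blow up although the material is homogeneous and isotropic, the hardening is linear, and the data are smooth. Both the mean stress and the deviator grow like $|x|^{-\gamma}$, so the stress is not locally in $L_q$ for $q\ge3/\gamma$. We are not aware of an earlier example of an interior singularity of this kind. Corollary 5.2 draws the consequence for the slant Newton method, and Corollary 4.2 the one for nonlinear elasticity.

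The yield function is constructed for the purpose. It depends on the pressure and has a vertex on the hydrostatic axis, and the exponent $\gamma$ is small. Whether the stress is continuous for the pure von Mises law is not decided here.

As in [12, 14, 15], we prescribe a solution and then extend a convex potential from the set of its strains. An axisymmetric profile with a potential that is flat near the axis already appears in [12]. The extension criterion in §3.5 is an isotropic version of the one in [2, 16]. In §3 we build an incompressible flow of degree one, driven by a logarithmic pressure. In §4 the logarithm is turned into a power, and in §5 the result is inserted into the flow rule.

## 2. Mathematical Modeling

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with $0\in\Omega$. Let $\mathbb S$ denote the symmetric $3\times3$ matrices, with the Frobenius product $\sigma:\tau$ and norm $|\cdot|$, and let $\mathbb S_0$ denote the trace-free ones. A function on $\mathbb S$ or $\mathbb S_0$ is *isotropic* if it is invariant under $\sigma\mapsto O\sigma O^T$ for all orthogonal $O$.

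We fix Lamé constants $\lambda,\mu>0$, a yield stress $\sigma_y>0$ and a modulus of hardening $H>0$. We write $\mathbb Ce=2\mu e+\lambda(\operatorname{tr}e)I$ and $K=\lambda+2\mu/3$. Given a convex function $F:\mathbb S\to\mathbb R$, a pair $(\sigma,\alpha)$ is *admissible* if $\alpha\ge0$ and
$$\phi(\sigma,\alpha):=F(\sigma)-\sigma_y(1+H\alpha)\le0 .$$
The choice $F(\sigma)=|\operatorname{dev}\sigma|$ gives the model of [7]. The displacement $u$, the plastic strain $p$ and the stress are related by
$$\sigma=\mathbb C(\varepsilon(u)-p),\qquad-\operatorname{div}\sigma=f\ \text{ in }\Omega,\qquad u=u_D\ \text{ on }\partial\Omega,\tag{2.1}$$
where $\varepsilon(u)$ is the symmetric gradient.

**PROBLEM 2.1** (quasi-static problem). *Find $(u,p,\alpha)\in H^1(0,T;H^1\times L_2\times L_2)$ with $p(0)=0$ and $\alpha(0)=0$, such that (2.1) holds, $(\sigma,\alpha)$ is admissible, and almost everywhere*
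$$\dot p:(\bar\sigma-\sigma)-\dot\alpha\,(\bar\alpha-\alpha)\le0\qquad\text{for all admissible }(\bar\sigma,\bar\alpha).\tag{2.2}$$

**PROBLEM 2.2** (one-time-step problem). *Given $p_{k-1}$ and $\alpha_{k-1}$, find $(u_k,p_k,\alpha_k)\in H^1\times L_2\times L_2$ satisfying (2.1), admissibility and (2.2) at the time $t_k$, with $(\dot p,\dot\alpha)$ replaced by $(p_k-p_{k-1},\alpha_k-\alpha_{k-1})$.*

**REMARK 2.3.** In both problems $(\sigma,\alpha)$ is unique. For two solutions with differences $\Delta\sigma$ and $\Delta\alpha$, we add the two inequalities (2.2) and use (2.1). This shows that $\int_\Omega\mathbb C^{-1}\Delta\sigma:\Delta\sigma+(\Delta\alpha)^2\,dx$ cannot increase from its initial value zero.

## 3. Derivation of an Incompressible Profile

Let $r=|x|$, let $\theta$ be the angle between $x$ and $e_3$, and let $e_r,e_\theta,e_\varphi$ be the spherical frame. We consider divergence-free fields
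$$u=r\,\big(U(\theta)e_r+v(\theta)e_\theta\big),\qquad0\le\theta\le\pi/2 .\tag{3.1}$$
The strain $E=\varepsilon(u)$ has the components
$$E_{rr}=U,\qquad E_{\theta\theta}=U+v',\qquad E_{\varphi\varphi}=U+v\cot\theta,\qquad E_{r\theta}=U'/2 .$$
For a trace-free field $S(\theta)$ of the same form we put
$$\mathcal E[S]:=S_{r\theta}'+S_{r\theta}\cot\theta+3S_{rr}.$$
The equation $\mathcal E[S]=3m$ expresses radial equilibrium for a stress with deviator $S$ whose mean part is $-3m\log r$ plus a function of $\theta$.

**THEOREM 3.1.** *There exist $m>0$, $\theta_1\in(0,\pi/4)$, a divergence-free field (3.1) with Lipschitz continuous $E(\theta)$, and an isotropic, uniformly convex $W:\mathbb S_0\to\mathbb R$ with Lipschitz gradient, such that the following holds for $S=DW(E)$.*

(i) *$\mathcal E[S]=3m$ almost everywhere, and $v=S_{r\theta}=0$ at $\theta=\pi/2$.*

(ii) *For $\theta<\theta_1$ we have $U=1$, $v=-3\tan(\theta/2)$, and $W=\frac m2|\cdot|^2$ near $E(\theta)$.*

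(iii) *$S$ vanishes nowhere. If $\theta<\theta_1$ and $\bar\theta\ne\theta$, then $S(\theta)$ and $S(\bar\theta)$ have different spectra.*

The proof occupies §3.1–§3.5. The parameters are chosen in this order: a large integer $N$, a small angle $\theta_1$, and a small width $w$.

### 3.1. Principal Axes

Let $n=\cos\psi\,e_r-\sin\psi\,e_\theta$ with $\psi=\theta-\chi$, so that $\chi$ is the angle from $e_3$ to $n$. We write
$$E=\operatorname{dev}(\omega\,n\otimes n+g\,e_\varphi\otimes e_\varphi).$$
Let $\ell$ and $\eta$ be the eigenvalues belonging to $n$ and $e_\varphi$. Then $\omega=2\ell+\eta$ and $g=\ell+2\eta$. If $\omega\ge g\ge0$, then $\ell$ is the largest and $\eta$ the middle eigenvalue.

Set $U=(\omega\cos2\psi-\eta)/2$ and $v=(\eta-U)\tan\theta$. Then $E$ is the strain of (3.1) precisely if $U'=-\omega\sin2\psi$ and $v'=-\omega\cos2\psi$. These two equations are equivalent to
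$$\eta'\sin\theta\cos\theta=d:=-\tfrac12(3\eta+\omega\cos2\chi),\qquad\omega'\cos2\psi+2\omega\chi'\sin2\psi=\eta'.\tag{3.2}$$

We seek the stress in the form
$$S=mE+\tilde S,\qquad\tilde S=\operatorname{dev}(R\,n\otimes n+\Gamma\,e_\varphi\otimes e_\varphi).$$
Define
$$j=\sin\psi\cos\psi,\qquad A=\frac{\cos\psi\sin\chi}{\sin\theta}+\chi'\cos2\psi .$$
We have $\tilde S_{r\theta}=-jR$ and $3\tilde S_{rr}=(3\cos^2\psi-1)R-\Gamma$. Hence $\mathcal E[S]=3m$ reads
$$AR-jR'-\Gamma=m(3-B),\qquad B:=\mathcal E[E]=A\omega-j\omega'-g .\tag{3.3}$$

### 3.2. A Polynomial Perturbation of Uniaxial Strain

For odd $N\ge11$ let
$$h(\zeta)=2\zeta+\zeta^3-3\zeta^N,$$
so that $0<h\le3\zeta$ on $(0,1)$, $h(1)=0$ and $h'(1)<0$. Let $\Phi_0$ be the odd polynomial with $\Phi_0''=h$ and $\Phi_0'(1)=0$. Then $h_0:=-\Phi_0(1)=\int_0^1\zeta h\,d\zeta>0$. We define
$$\eta_0=\Phi_0',\qquad\ell_0=\zeta h-2\eta_0,\qquad c=\tfrac12\big((1-\zeta^2)h+3\zeta\Phi_0'-3\Phi_0\big),$$
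$$Q=\zeta c+(1-\zeta^2)c'-1,\qquad\beta_0=-1+\tfrac32\zeta^{N-1}.$$
Note that $Q(0)=0$ and $Q(1)=\frac32h_0-1$.

**LEMMA 3.2.** *If $N$ is large, there is a smooth odd function $z$ such that $G:=Q-\zeta z$ satisfies*
$$G'=-\beta_0z,\qquad\zeta/30\le z\le2\zeta,\qquad G\ge\zeta^2/100\qquad\text{on }[0,1].$$
*Moreover, for distinct $\zeta,\xi\in[0,1]$ and every number $\beta\le\beta_0(\xi)$,*
$$\frac{(\ell_0+\beta\eta_0)(\zeta)-(\ell_0+\beta\eta_0)(\xi)}{\zeta^2-\xi^2}\le-\frac12 .\tag{3.4}$$

*Proof.* From $2c'=(1-\zeta^2)h'+\zeta h$ we obtain $Q=Q_3-3Q_N$, where
$$Q_k=\frac k2\zeta^{k-1}-(k-1)\zeta^{k+1}+\frac{k^2-1}{2(k+2)}\zeta^{k+3}.$$
The equation $G'=-\beta_0z$ is equivalent to $(\zeta^2z)'=\zeta Q'+\frac32\zeta^Nz$. An integrating factor gives an odd entire solution. It satisfies
$$z=z_3-3z_N+\frac3{2\zeta^2}\int_0^\zeta\xi^Nz(\xi)\,d\xi,$$
where
$$z_k=\frac{k-1}2\,\zeta^{k-2}\left[\Big(1-\frac{k+1}{k+2}\zeta^2\Big)^2+\frac{2(k+1)\zeta^4}{(k+2)^2(k+4)}\right].$$
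On $[0,1]$ we have $1/25\le z_3/\zeta\le1$ and
$$0\le z_N/\zeta\le CN\zeta^{N-3}\big((1-\zeta^2)^2+N^{-2}\big)=O(1/N).$$
The integral operator has norm $O(1/N)$ with respect to $\sup|z/\zeta|$. This gives the bounds for $z$. They imply $G\ge\zeta^2/60-3\zeta^{N+1}/(N+1)$, and thus the bound for $G$.

Finally, the derivative of $\ell_0+\beta\eta_0$ is
$$\zeta h'-2h+(1+\beta)h\le-\zeta-3(N-2)\zeta^N+\tfrac92\xi^{N-1}\zeta .$$
We integrate between $\xi$ and $\zeta$. Since $(\zeta^{N+1}-\xi^{N+1})/(\zeta^2-\xi^2)\ge\xi^{N-1}$ and $3(N-2)/(N+1)\ge9/4$, we obtain (3.4). ∎

From now on $N$ is fixed.

### 3.3. The Displacement

Let $\theta_2=\theta_1+w$. Define $\chi\in C^1[0,\pi/4]$ by
$$\chi=\theta\ \text{ on }[0,\theta_1],\qquad\chi''=-1/w\ \text{ on }(\theta_1,\theta_2),\qquad\chi=\theta_1+w/2\ \text{ on }[\theta_2,\pi/4].$$

*The interval $[0,\theta_1]$.* We take $\omega=3/(1+\cos\theta)$ and $\eta=\omega-2$. This solves (3.2) and gives $U=\ell=1$, $v=-3\tan(\theta/2)$, $A=2$ and $B=3$. Since $0\le\psi<\pi/4$, the linear system (3.2) continues this solution up to $\theta=\pi/4$. The functions $A$ and $B$ are continuous on $[0,\pi/4]$.

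*The interval $[\theta_1,\theta_2]$.* Keep $\theta_1$ fixed and let $w\to0$. Then $\psi=O(w)$. By (3.2), the functions $\omega,\eta$ and their first two derivatives stay bounded, and
$$\eta'=\eta'(\theta_1)+O(w),\qquad\ell'=O(w),\qquad A'=-\frac1w+O(1),\qquad B'=-\frac\omega w+O(1).$$
At $\theta_1$ we have $\eta'>0$, $d\sim\frac34\theta_1^2$ and $\omega-\frac32=\eta+\frac12\sim\frac38\theta_1^2$. We can therefore fix $w=w(\theta_1)\le\theta_1^3$ so small that $d$, $|\omega-\frac32|$ and $|\eta+\frac12|$ are at most $\theta_1^2$ on this interval, and
$$\eta'>0,\qquad\ell'+\theta_1^2\eta'>0,\qquad A'<0,\qquad B'<0 .\tag{3.5}$$
All further $O$-terms in this section refer to $\theta_1\to0$.

*The interval $[\theta_2,\pi/4]$.* Here (3.2) gives $d'/d=-3/\sin2\theta-\cot2\theta-\tan2\psi$. Integration yields
$$\eta'=\frac{C_1\sqrt{\cos2\psi}}{\sin^3\theta},\qquad\omega'=\frac{\eta'}{\cos2\psi},\qquad0<C_1=O(\theta_1^4).$$
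In particular $\eta'>0$ and $\ell'=(\omega'-\eta')/2\ge0$. Moreover, $A'=-\sin\chi\cos\chi/\sin^2\theta$. Since $\cos2\psi\ge\theta_1$ and $|j|\le\theta$,
$$B'=A'\omega+(A-j')\omega'-j\omega''-g'=A'\omega+O(\theta_1^{3/2}\theta^{-2}).$$
Integrating $\eta'$ and $\omega'$ shows that
$$\omega=\tfrac32+O(\theta_1^2),\qquad\eta=-\tfrac12+O(\theta_1^2)\qquad\text{on }[0,\pi/4].\tag{3.6}$$
Hence, for small $\theta_1$, (3.5) holds on all of $(\theta_1,\pi/4]$, with one-sided derivatives at the junctions. As $g(0)=0$ and $g'=\ell'+2\eta'$, we have $g>0$ on $(0,\pi/4]$. The limits at $\pi/4$ from the left satisfy
$$A=\theta_1+O(\theta_1^2),\qquad B=O(\theta_1).\tag{3.7}$$

*The interval $[\pi/4,\pi/2]$.* We use the distance $\rho$ from the axis and the variable $\zeta=\cot\theta\in[0,1]$. With $\Phi(\zeta)=v/(3\sin^2\theta)$, the divergence-free fields (3.1) are exactly
$$u=\rho\,\Phi'e_\rho+\rho\,(\zeta\Phi'-3\Phi)e_3 .$$
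Their strains are
$$E_{\varphi\varphi}=\Phi',\qquad E_{\rho\rho}=\Phi'-\zeta\Phi'',\qquad E_{33}=\zeta\Phi''-2\Phi',\qquad2E_{\rho3}=(1-\zeta^2)\Phi''+3\zeta\Phi'-3\Phi .$$
The field constructed so far has $E_{\rho\rho}-E_{\varphi\varphi}=d$ and $E_{\rho3}=\omega\sin\chi\cos\chi$. By (3.6), its data at $\zeta=1$ are
$$\Phi=-\tfrac12-\theta_1+O(\theta_1^2),\qquad\Phi'=-\tfrac12+O(\theta_1^2),\qquad\Phi''=O(\theta_1^2).$$
Put $\nu=\theta_1/h_0$. We continue the field by
$$\Phi=-\zeta/2+\nu\Phi_0+\nu^2\Phi_1,$$
where $\Phi_1$ is the odd polynomial of degree at most five which matches these three data exactly. Its coefficients are $O(1)$. The strain is then Lipschitz continuous on $[0,\pi/2]$, and $v(\pi/2)=0$.

The largest eigenvalue is simple, so it and its eigenvector depend smoothly on $E$. Thus
$$\ell=1+\nu\ell_0+O(\nu^2),\quad\eta=-\tfrac12+\nu\eta_0+O(\nu^2),\quad g=\nu\zeta h+O(\nu^2),\quad\chi=\tfrac23\nu c+O(\nu^2).\tag{3.8}$$
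Using $\partial_\theta=-(1+\zeta^2)\partial_\zeta$, we also find
$$A=\tfrac23\nu(Q+1)+O(\nu^2),\qquad B=O(\nu),\qquad(1+\zeta^2)j=\zeta+O(\nu).\tag{3.9}$$
These expansions hold in $C^2[-1,1]$. The functions $\chi$ and $j$ are odd in $\zeta$, and the others are even.

At $\zeta=0$ we have $g=0$ exactly. Hence $g/\zeta^2>0$ on $[0,1]$ outside a fixed small neighborhood of $\zeta=1$. In that neighborhood $g$ decreases in $\zeta$, because $h'(1)<0$, and it is positive at $\zeta=1$. Therefore
$$\min_{[0,1]}g/\zeta^2>0 .\tag{3.10}$$
In particular, $\omega>g\ge0$ for all $\theta\in[0,\pi/2]$.

### 3.4. The Stress

On $[\pi/4,\pi/2]$ we set
$$R=\tfrac32-\nu\int_0^\zeta z\,d\xi$$
and define $\Gamma$ by (3.3). We choose $m$ such that $\Gamma=0$ at $\zeta=0$. By (3.9), this gives
$$m=\nu/3+O(\nu^2),\qquad\Gamma=\nu G+O(\nu^2).$$
The remainder in $\Gamma$ is even, of the stated order in $C^2$, and zero at $\zeta=0$. Lemma 3.2 therefore yields
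$$0\le\Gamma\le C\nu\zeta^2,\qquad\beta:=\frac{d\Gamma}{dR}=\beta_0+O(\nu).\tag{3.11}$$
Since $j(\pi/2)=0$, we have $S_{r\theta}(\pi/2)=0$.

Let $\beta_1$ be the value of $\Gamma/R$ at $\theta=\pi/4$. It equals $\frac23\nu G(1)+O(\nu^2)$, so $\theta_1^2\le\beta_1\le\frac14$. On $(\theta_1,\pi/4]$ we put $\Gamma=\beta_1R$ and $\beta=\beta_1$, and solve (3.3) backwards from $\pi/4$:
$$jR'=(A-\beta_1)R-m(3-B).\tag{3.12}$$
On $[0,\theta_1]$ we put $R=\Gamma=0$, which satisfies (3.3) because $B=3$.

**LEMMA 3.3.** *$R$ is a nondecreasing Lipschitz function of $s=\sin^2\theta\in[0,1]$, and $0\le\Gamma\le R$.*

*Proof.* Only the interval $(\theta_1,\pi/4]$ needs attention. There $B<3$ by (3.5). At a zero of $R$, equation (3.12) would give $R'<0$, which is impossible at the last zero before $\pi/4$. Thus $R>0$.

By (3.7), the limit of $jR'$ at $\pi/4$ from the left is
$$\nu\big(\tfrac32h_0-G(1)-1\big)+O(\nu^2)=\nu z(1)+O(\nu^2)>0 .$$
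Differentiating (3.12) gives
$$(jR')'-\frac{A-\beta_1}j\,(jR')=A'R+mB'<0 .$$
An integrating factor shows that $jR'>0$ on the whole interval.

Near $\theta_1$ we have $A-\beta_1-j'\ge1$, so the same identity gives $jR''\ge R'-C$. If $R'>C$ at a point close to $\theta_1$, then $R'$ increases from there up to a fixed angle. Hence $R'$ is bounded. Letting $\theta\downarrow\theta_1$ in (3.12) gives $R\to0$. ∎

### 3.5. A Convex Potential

We now regard all quantities as functions of $s=\sin^2\theta$, and write $s_1=\sin^2\theta_1$.

**LEMMA 3.4.** *If $\theta_1$ is small, there is $\kappa_1>0$ such that for all $s\in(s_1,1]$ and $\bar s\in[0,1]\setminus\{s\}$,*
$$\frac{\ell(\bar s)-\ell(s)+\beta(s)\big(\eta(\bar s)-\eta(s)\big)}{\bar s-s}\ge\kappa_1 .\tag{3.13}$$

*Proof.* We use two facts about the difference quotients of $\ell+\beta\eta$ with respect to $s$, for a fixed number $\beta$.

(a) On $[0,\frac12]$ they have a positive lower bound, uniformly for $\beta\ge\theta_1^2$. This follows from (3.5) and the explicit formulas on $[0,\theta_1]$.

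(b) On $[\frac12,1]$ they are at least $\nu/4$, provided that one of the two points has $\zeta=\xi$ and $-2\le\beta\le\beta_0(\xi)+O(\nu)$. This follows from (3.4), (3.8), the evenness of the remainders, and $\zeta^2=1/s-1$.

If $s$ and $\bar s$ lie on the same side of $\frac12$, then (a) or (b) applies. If $s\le\frac12<\bar s$, we combine (a) with (b) for $\xi=1$, using $\beta_1\le\beta_0(1)=\frac12$. If $\bar s<\frac12<s$ and $\beta(s)\ge\theta_1^2$, we again combine (a) and (b).

In the remaining case, $\bar s<\frac12<s$ and $\beta(s)<\theta_1^2$. By (3.11), $s-\frac12$ is then bounded below independently of $\theta_1$. The increment over $[\frac12,s]$ is at least a fixed multiple of $\nu$, by (b). The increment over $[\bar s,\frac12]$ is $O(\theta_1^2)$, by (3.6). ∎

*Proof of Theorem 3.1.* Fix $\theta_1$. Let $E_s$ and $T_s$ be the diagonal matrices of the decreasingly ordered eigenvalues of $E$ and $\tilde S$. Both orderings correspond to the same eigenvectors, and
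$$T_s:E_{\bar s}=R(s)\ell(\bar s)+\Gamma(s)\eta(\bar s).$$
Define
$$V(s)=\int_0^s(R\,d\ell+\Gamma\,d\eta),\qquad\mathcal D(s,\bar s)=V(\bar s)-V(s)-T_s:(E_{\bar s}-E_s).$$
We have $\mathcal D(\bar s,\bar s)=0$, and $-\partial_s\mathcal D$ equals $dR/ds$ times the numerator in (3.13). Therefore
$$\mathcal D(s,\bar s)\ge\kappa_1\int_s^{\bar s}(\bar s-\xi)\,dR(\xi)\ge k\,|T_{\bar s}-T_s|^2\tag{3.14}$$
for some $k>0$. The last step uses that $R$ is monotone and Lipschitz, and that $|\beta|\le2$. By (3.10) and (3.11) we may decrease $k$ until the diagonal of $P_s:=E_s-kT_s$ is also decreasingly ordered.

Consider the convex isotropic function
$$M(q)=\max_{s,\,O}\Big[V(s)+T_s:(O^TqO-E_s)+\tfrac k2|T_s|^2\Big],\qquad q\in\mathbb S_0 .$$
By Fan's inequality [5], the maximum over orthogonal $O$ is attained when $O^TqO$ is diagonal and decreasingly ordered. For $q=P_{\bar s}$ the bracket then equals
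$$V(\bar s)-\tfrac k2|T_{\bar s}|^2-\mathcal D(s,\bar s)+\tfrac k2|T_{\bar s}-T_s|^2 .$$
By (3.14) it is largest at $s=\bar s$. Hence $T_{\bar s}\in\partial M(P_{\bar s})$.

By Moreau's theorem [13], the envelope
$$\tilde W(e)=\min_q\Big[M(q)+\frac1{2k}|e-q|^2\Big]$$
is convex and has the Lipschitz gradient $(e-q)/k$, where $q$ is the minimizer. Thus $D\tilde W(E_s)=T_s$, and isotropy gives $D\tilde W(E)=\tilde S$. We set $W=\frac m2|\cdot|^2+\tilde W$. This proves (i).

Let $\bar s<s_1$, so that $V(\bar s)=0$ and $T_{\bar s}=0$. By (3.14), the bracket in the definition of $M(q)$ is at most
$$-\tfrac12\mathcal D(s,\bar s)+C|q-E_{\bar s}|R(s)\le\big(-\tfrac12\kappa_1(s_1-\bar s)+C|q-E_{\bar s}|\big)R(s).$$
The choice $s=0$ shows that $M\ge0$. So $M$, and with it $\tilde W$, vanishes near $E_{\bar s}$. This proves (ii).

Finally, $S:E\ge m|E|^2>0$. The function $\eta$ is injective on $[0,s_1]$, and (3.13) gives $E_s\ne E_{\bar s}$ for $s>s_1$. Since $DW$ is injective and commutes with rotations, (iii) follows. ∎

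## 4. Construction of a Stress Field of Negative Degree

We now let the size of the deviatoric law grow in proportion to the mean stress. This makes the law homogeneous and replaces the logarithmic pressure by a power.

**THEOREM 4.1.** *There are $a>0$ and $\gamma_0\in(0,\frac12)$ with the following property. For every $\gamma\in(0,\gamma_0)$ there exist a convex, isotropic, positively one-homogeneous $F_0:\mathbb S\to\mathbb R$, an open rotation invariant cone $\mathcal K\subset\mathbb S$, and fields $u_\gamma$, $\tau_\gamma$ such that:*

(i) *On $\mathcal K$, the function $F_0$ is smooth and $F_0(\tau)>|\operatorname{dev}\tau|$. If $\operatorname{tr}\tau\le0$, then $F_0(\tau)\le|\operatorname{dev}\tau|+\frac a6\operatorname{tr}\tau$.*

(ii) *The fields $u_\gamma$ and $\tau_\gamma$ are smooth in $\mathbb R^3\setminus\{0\}$ and homogeneous of degrees $1-\gamma$ and $-\gamma$. There they satisfy $\tau_\gamma\in\mathcal K$, $\operatorname{tr}\tau_\gamma>0$, $\operatorname{dev}\tau_\gamma\ne0$, and*
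$$\operatorname{div}\tau_\gamma=0,\qquad\varepsilon(u_\gamma)=\mathbb C^{-1}\tau_\gamma+\frac{F_0(\tau_\gamma)\,DF_0(\tau_\gamma)}{\sigma_y^2H^2}.\tag{4.1}$$

*Proof.* Let $\Psi_0$ be the convex conjugate of $W$ from Theorem 3.1. Then $E=D\Psi_0(S)$ and $\kappa\le D^2\Psi_0\le1/\kappa$ for some $\kappa>0$. Moreover, $\Psi_0(y)=|y|^2/(2m)$ near $S(\theta)$ for $\theta<\theta_1$.

Fix $Y>\max|S|$, and fix $a>0$ such that $a|D\Psi_0|\le\frac12$ for $|y|\le Y$. Put
$$b=\frac{a^2}{\sigma_y^2H^2},\qquad\Lambda=1+\frac1{Kb}.$$
We consider isotropic functions $\Psi$ with $\kappa/2\le D^2\Psi\le2/\kappa$ which are close to $\Psi_0$ in $C^1$ on bounded sets. For small $\delta>0$ we write
$$P=\tfrac13\operatorname{tr}\tau,\qquad y=\frac{\operatorname{dev}\tau}{\delta P},\qquad\mathcal K=\{P>0,\ |y|<Y\},$$
and define
$$F_0(\tau)=aP\sqrt{1+2\delta\Psi(y)}\quad\text{on }\mathcal K .\tag{4.2}$$
For $u=(\delta/b)u_\gamma$, the second equation in (4.1) becomes
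$$\operatorname{dev}\varepsilon(u)=\delta P\,D\Psi(y)+\frac{\delta}{2\mu b}\operatorname{dev}\tau,\qquad\operatorname{div}u=\delta P\,\big[\Lambda+\delta\big(2\Psi(y)-y:D\Psi(y)\big)\big].\tag{4.3}$$

*Step 1: reduction to an ordinary differential equation.* We set $\gamma=3m\delta$ and look for
$$u=r^{1-\gamma}(Ue_r+ve_\theta),\qquad\tau=r^{-\gamma}\big(\delta^{-1}I+\Sigma(\theta)\big),\qquad\Sigma_{r\varphi}=\Sigma_{\theta\varphi}=0 .$$
At $r=1$ the strain has the components
$$\varepsilon_{rr}=(1-\gamma)U,\quad\varepsilon_{\varphi\varphi}=U+v\cot\theta,\quad\varepsilon_{\theta\theta}=U+v',\quad2\varepsilon_{r\theta}=U'-\gamma v,\tag{4.4}$$
and the equilibrium equations are
$$\mathcal E[\operatorname{dev}\Sigma]=3m(1+\delta\Sigma_{rr}),\qquad\Sigma_{\theta\theta}'+(\Sigma_{\theta\theta}-\Sigma_{\varphi\varphi})\cot\theta+(3-\gamma)\Sigma_{r\theta}=0 .\tag{4.5}$$

Since $\delta P=1+\frac\delta3\operatorname{tr}\Sigma$ at $r=1$, the system remains meaningful at $\delta=0$. There (4.3) reads $\operatorname{dev}\varepsilon=D\Psi(\operatorname{dev}\Sigma)$ and $\operatorname{tr}\varepsilon=\Lambda$. For $\Psi=\Psi_0$ it is solved by the field of Theorem 3.1 plus $\Lambda x/3$, with $\operatorname{dev}\Sigma=S$. The trace of $\Sigma$ is found by integrating the second equation in (4.5), and its constant is fixed in Step 2. We call this the reference solution.

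Let $X=(U,v,\Sigma_{r\theta},\Sigma_{\theta\theta})$. The first two relations in (4.4), together with (4.3), determine $\Sigma_{rr}$ and $\Sigma_{\varphi\varphi}$ in terms of $X$. Indeed, at $\delta=0$ they prescribe the gradient of $\Psi(\operatorname{dev}\Sigma)$ in these two variables, in which it is uniformly convex. The remaining terms are $O(\delta)$ in the Lipschitz norm on bounded sets.

The other four equations thus form a system
$$X'=\mathcal F(\theta,X;\delta,\Psi).\tag{4.6}$$
Away from the axis and near the reference solution, $\mathcal F$ is uniformly Lipschitz in $X$. It converges uniformly as $(\delta,\Psi)\to(0,\Psi_0)$, and it is smooth if $\Psi$ is smooth. We fix $0<\theta_a<\theta_b<\theta_1$.

*Step 2: the cap $\theta\le\theta_a$.* Where $\Psi=|y|^2/(2m)$, the law (4.3) is linear:
$$\operatorname{dev}\tau=m_\delta\operatorname{dev}\varepsilon(u),\qquad\operatorname{div}u=\Lambda\delta P,\qquad\frac1{m_\delta}=\frac1m+\frac\delta{2\mu b}.$$
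On $\{x_3>0\}$ the function
$$Z=\frac1{2\pi}\int_0^{2\pi}(x_3+ix_1\cos\varphi+ix_2\sin\varphi)^{-\gamma}\,d\varphi$$
is real, axisymmetric, harmonic and homogeneous of degree $-\gamma$. It satisfies $Z=1-\gamma\log\frac{r+x_3}2+O(\gamma^2)$, and
$$\Delta(r^2\nabla Z)=(2-4\gamma)\nabla Z,\quad\Delta(xZ)=2\nabla Z,\quad\operatorname{div}(r^2\nabla Z)=-2\gamma Z,\quad\operatorname{div}(xZ)=(3-\gamma)Z .$$
For a parameter $\xi_0$ put
$$u=(1+\delta\xi_0)\big(A_1\delta^{-1}r^2\nabla Z+A_2xZ\big),\qquad P=(1+\delta\xi_0)\,\delta^{-1}Z .$$
These fields satisfy the linear law and the equilibrium equations if
$$-6mA_1+(3-\gamma)A_2=\Lambda,\qquad(1-2\gamma)A_1+\delta(A_2+\Lambda/6)=-1/m_\delta .$$

The resulting $u$ and $\Sigma$ depend smoothly on $(\delta,\xi_0)$ up to $\delta=0$. There $A_1=-1/m$ and $A_2=\Lambda/3-2$, so that
$$u=3r^2\nabla\log(r+x_3)+(\Lambda/3-2)x=(1+\Lambda/3)x-3r\tan(\theta/2)\,e_\theta .$$
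This is the reference displacement, and $\xi_0$ merely adds $\xi_0I$ to $\Sigma$. We normalize the reference solution by $\xi_0=0$.

*Step 3: adjustment on $[\theta_a,\theta_b]$.* Here $S$ has the distinct eigenvalues $y_1=m$, $y_2=m\eta(\theta)$ and $y_3=-y_1-y_2$, and $\eta'>0$. Given $\pi_1\in C_c^\infty(\theta_a,\theta_b)$, we multiply
$$(y_1-m)\,\pi_1\big(\eta^{-1}(y_2/m)\big)$$
by a cutoff in $y_1$ near $m$. This gives a smooth isotropic function $\Pi_1$ with
$$D\Pi_1(S(\theta))=\pi_1(\theta)\operatorname{dev}(e_r\otimes e_r).$$
By Theorem 3.1(iii), its support can be kept away from all $S(\theta)$ with $\theta\notin(\theta_a,\theta_b)$.

We linearize (4.6) at the reference solution in the direction $\Pi_1$. The variations, marked by hats, satisfy
$$(\hat v\sin\theta)'=-3\hat U\sin\theta,\qquad\hat\Sigma_{r\theta}=\tfrac m2\hat U',\qquad\hat\Sigma_{r\theta}'+\hat\Sigma_{r\theta}\cot\theta+3m\hat U=2m\pi_1 .$$
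Any value of $(\hat U,\hat v,\hat\Sigma_{r\theta})$ at $\theta_b$ can be reached from zero at $\theta_a$. To see this, solve the homogeneous system backwards from the desired value, cut $\hat v$ off near $\theta_a$, and define $\hat U$, $\hat\Sigma_{r\theta}$ and $\pi_1$ by the three equations.

Choose $\Pi_1,\Pi_2,\Pi_3$ which produce a basis of such values. Continue the cap solution by (4.6), with the potential $|y|^2/(2m)+\sum_{i=1}^3\xi_i\Pi_i$. The smooth map $(\xi_0,\dots,\xi_3)\mapsto X(\theta_b)$ then has an invertible derivative at $\xi=0$, $\delta=0$. By the implicit function theorem, for small $\delta$ every value close to the reference value of $X(\theta_b)$ is attained, with small parameters $\xi_i$.

*Step 4: matching.* Let $\Psi_1$ be a radial mollification of $\Psi_0$. It is isotropic and has the same bounds on the Hessian. For small radius, and after subtraction of a small constant, it equals $|y|^2/(2m)$ in a fixed neighborhood of $S([0,\theta_b])$.

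Solve (4.6) with $\Psi_1$ backwards from the reference value at $\pi/2$. By Gronwall's lemma, the solution exists on $[\theta_b,\pi/2]$ and tends to the reference solution as $\delta$ and the radius tend to zero. Step 3 provides parameters which match it at $\theta_b$.

By the choice of the supports, the three pieces form one solution for the smooth potential $\Psi=\Psi_1+\sum_{i=1}^3\xi_i\Pi_i$. It is smooth at the axis by Step 2. At the equator $v=\Sigma_{r\theta}=0$. The system (4.6) is invariant under $\theta\mapsto\pi-\theta$ combined with a change of sign of $v$ and $\Sigma_{r\theta}$. Hence reflection extends the solution smoothly to $\mathbb R^3\setminus\{0\}$. Since $y$ is uniformly close to $S$, we have $\tau\in\mathcal K$ and $\operatorname{dev}\tau\neq0$. This proves (ii) for every small $\gamma=3m\delta$.

*Step 5: extension of $F_0$.* The Hessian of $\sqrt{1+2\delta\Psi}$ is a positive multiple of
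$$(1+2\delta\Psi)D^2\Psi-\delta\,D\Psi\otimes D\Psi .$$
For small $\delta$ it is positive definite on $\{|y|\le Y\}$. So (4.2) is convex on the convex cone $\mathcal K$, and
$$F_0(\tau):=\sup_{\bar\tau\in\mathcal K}DF_0(\bar\tau):\tau$$
is a convex, isotropic, one-homogeneous extension. On $\mathcal K$ we have, for small $\delta$,
$$\operatorname{tr}DF_0=a+O(\delta)\ge a/2,\qquad|\operatorname{dev}DF_0|\le1,\qquad F_0\ge aP/2>Y\delta P .$$
These bounds show that the extension is finite and satisfies (i). ∎

Since $\gamma<\frac12$, we have $u_\gamma\in H^2_{\rm loc}(\mathbb R^3)$ and $\tau_\gamma\in H^1_{\rm loc}(\mathbb R^3)$. In particular, $\operatorname{div}\tau_\gamma=0$ holds weakly across the origin.

**COROLLARY 4.2.** *There is an isotropic, uniformly convex $\mathcal W\in C^\infty(\mathbb S)$ with bounded second derivatives such that $u_\gamma$ minimizes $\int_\Omega\mathcal W(\varepsilon(u))\,dx$ for its boundary values. This minimizer is not Lipschitz continuous.*

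*Proof.* The function
$$\mathcal G(\tau)=\tfrac12\mathbb C^{-1}\tau:\tau+\frac{\max\{0,F_0(\tau)\}^2}{2\sigma_y^2H^2}$$
is uniformly convex, two-homogeneous and smooth on $\mathcal K$, and $\varepsilon(u_\gamma)=D\mathcal G(\tau_\gamma)$.

Average $\mathcal G(L\tau)$ with a smooth density over linear maps $L$ near the identity. The result is uniformly convex, two-homogeneous, smooth away from zero, and $C^2$-close to $\mathcal G$ on compact subsets of $\mathcal K$. A zero-homogeneous cutoff glues it to $\mathcal G$ without losing uniform convexity, and keeps $\mathcal G$ unchanged near all rotated values of $\tau_\gamma$. In the same way we glue in an ordinary mollification near zero, which $\tau_\gamma$ does not approach on $\Omega$.

Finally we average over the orthogonal group and let $\mathcal W$ be the convex conjugate. Then $D\mathcal W(\varepsilon(u_\gamma))=\tau_\gamma$ is divergence free, and convexity gives minimality. ∎

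## 5. Blow-Up of the Stress and of the Trial Stress

**THEOREM 5.1.** *Let $\lambda,\mu,\sigma_y,H>0$, $P_*\ge0$ and $0<t_*<T$. For every $\gamma\in(0,\gamma_0)$ there exist a convex isotropic $F:\mathbb S\to\mathbb R$ with*
$$F(\sigma)=|\operatorname{dev}\sigma|\qquad\text{whenever }\tfrac13\operatorname{tr}\sigma\le P_*,$$
*and a function $u_D\in C^\infty(\mathbb R^3\times[0,T])$ with $u_D(\cdot,0)=0$, such that Problem 2.1 with $f=0$ has a solution with the following properties.*

(i) *For $t\le t_*$ the stress is constant in space, and $p=0$.*

(ii) *For every $t>t_*$ there are $c_1,c_2>0$ such that, near the origin,*
$$c_1|x|^{-\gamma}\le|\operatorname{dev}\sigma(x,t)|\le c_2|x|^{-\gamma},\qquad c_1|x|^{-\gamma}\le\operatorname{tr}\sigma(x,t)\le c_2|x|^{-\gamma}.$$
*In particular, $\sigma(t)\notin L_{q,\rm loc}(\Omega)$ for $q\ge3/\gamma$.*

(iii) *For every partition of $[0,T]$, the values at the nodes solve Problem 2.2 in each step.*

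*Every solution of these problems has the same stress.*

*Proof.* Put $\sigma_*=P_*+2\sigma_y/a$ and
$$F(\sigma)=\max\big\{|\operatorname{dev}\sigma|,\ \sigma_y+F_0(\sigma-\sigma_*I)\big\}.$$
By Theorem 4.1(i), the maximum equals the first entry if $\frac13\operatorname{tr}\sigma\le P_*$, and the second entry on $\sigma_*I+\mathcal K$.

Choose smooth nondecreasing functions $b_1,b_2$ of time. We require $b_1(0)=0$ and $b_1=1$ on $[t_*,T]$, as well as $b_2=0$ on $[0,t_*]$ and $b_2>0$ afterwards. Define
$$u=b_1\frac{\sigma_*}{3K}\,x+b_2u_\gamma,\qquad p=b_2\frac{F_0(\tau_\gamma)DF_0(\tau_\gamma)}{\sigma_y^2H^2},\qquad\alpha=b_2\frac{F_0(\tau_\gamma)}{\sigma_yH}.$$
Let $u_D$ be $u$ cut off near the origin. By (4.1),
$$\sigma=b_1\sigma_*I+b_2\tau_\gamma .$$
Thus (2.1), (i) and (ii) hold.

For $t\le t_*$ we have $F(\sigma)\le\sigma_y$, $\dot p=0$ and $\dot\alpha=0$. For $t>t_*$ we have
$$F(\sigma)=\sigma_y+b_2F_0(\tau_\gamma)=\sigma_y(1+H\alpha),$$
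so $(\sigma,\alpha)$ lies on the yield surface. Since $DF_0$ is zero-homogeneous,
$$(\dot p,-\dot\alpha)=\dot b_2\,\frac{F_0(\tau_\gamma)}{\sigma_y^2H^2}\,D\phi(\sigma,\alpha).$$
The factor is nonnegative, so (2.2) follows from the convexity of $\phi$.

At each point $x$, the normal $D\phi(\sigma,\alpha)$ is the same for all $t>t_*$. The argument therefore also applies with $b_2(t_k)-b_2(t_{k-1})$ in place of $\dot b_2$, which proves (iii). Uniqueness is Remark 2.3. ∎

We turn to the single time step from the virgin state to $t=T$. By Moreau's theorem, as in [7], the stress is a Lipschitz function $\sigma(\varepsilon)$ of the total strain, and the trial stress of a displacement $v$ is $\mathbb C\varepsilon(v)$. A Newton step linearizes $-\operatorname{div}\sigma(\varepsilon(v))=f$, using the derivative of $\sigma(\cdot)$ wherever it exists.

**COROLLARY 5.2.** *Let $u$ be the displacement of Theorem 5.1 at $t=T$. There is $f\in C_c^\infty(\Omega;\mathbb R^3)$, arbitrarily small in any given $C^k$ norm, such that the first Newton iterate $v^1$ for the load $f$, started at $v^0=u$, satisfies*
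$$\phi\big(\mathbb C\varepsilon(v^1),0\big)\notin L_q(\Omega)\qquad\text{for all }q\ge\frac3{1+\gamma}.$$

*Proof.* Near the values taken by the solution, $\sigma(\cdot)$ is the inverse of the smooth map
$$\sigma\mapsto\mathbb C^{-1}\sigma+(\sigma_yH)^{-2}(F_0DF_0)(\sigma-\sigma_*I).$$
Hence the tangent $\mathbb D(x)=D\sigma(\varepsilon(u(x)))$ exists for $x\ne0$. It is smooth, zero-homogeneous and uniformly positive definite. Differentiating the equilibrium equation gives $\operatorname{div}(\mathbb D\varepsilon(\partial_3u_\gamma))=0$ in the weak sense.

Let $\vartheta\in C_c^\infty(\Omega)$ equal a nonzero constant near the origin. Then $\vartheta\partial_3u_\gamma\in H^1_0$, and
$$f:=-\operatorname{div}\big(\mathbb D\varepsilon(\vartheta\partial_3u_\gamma)\big)$$
is smooth with compact support. It can be made small by scaling $\vartheta$. By Korn's inequality and the Lax–Milgram theorem, $v^1=u+\vartheta\partial_3u_\gamma$.

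The field $\partial_3\operatorname{dev}\varepsilon(u_\gamma)$ is homogeneous of degree $-1-\gamma$. It is nonzero on the positive $x_3$-axis, because there $\operatorname{dev}\varepsilon(u_\gamma)$ is a positive multiple of $\operatorname{dev}\tau_\gamma$, by Step 2 of the proof of Theorem 4.1. The claim follows from $F(\sigma)\ge|\operatorname{dev}\sigma|$. ∎

**REMARK 5.3.** For general isotropic yield functions, the $L_{2+\epsilon}$ assumption of [7] can thus fail for every $\epsilon\ge1$. This happens although the whole body is plastic, so that there is no elastoplastic interface. It does not contradict the results for small $\epsilon$ in [10].

**REMARK 5.4.** Some change of the von Mises function is necessary for Theorem 5.1. For $F=|\operatorname{dev}\cdot|$, formula (3.23) of [7] shows that the first plastic strain is a constant multiple of $\operatorname{dev}\varepsilon(u)$ plus a bounded field. For $f=0$, the displacement then solves an elliptic system with constant coefficients whose right-hand side is the divergence of a bounded field. Hence the stress lies in $L_{q,\rm loc}$ for all $q<\infty$. Theorem 5.1 shows that this property does not follow from convexity, isotropy and linear hardening.

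## REFERENCES

[1] H.-D. Alber and S. Nesenenko, *Local $H^1$-regularity and $H^{1/3-\delta}$-regularity up to the boundary in time dependent viscoplasticity*, Asymptot. Anal., 63 (2009), pp. 151–187.

[2] D. Azagra and C. Mudarra, *An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces*, J. Math. Anal. Appl., 446 (2017), pp. 1167–1182.

[3] A. Bhattacharya and A. Skorobogatova, *A singular minimizer of a uniformly convex Hessian-dependent functional*, arXiv:2611.20396, 2026.

[4] M. Bulíček, J. Frehse, and M. Specovius-Neugebauer, *Regularity results for two standard models in elasto-perfect-plasticity theory with hardening*, J. Convex Anal., 28 (2021), pp. 395–428.

[5] K. Fan, *On a theorem of Weyl concerning eigenvalues of linear transformations I*, Proc. Natl. Acad. Sci. USA, 35 (1949), pp. 652–655.

[6] M. Fuchs and G. Seregin, *Variational methods for problems from plasticity theory and for generalized Newtonian fluids*, vol. 1749 of Lecture Notes in Mathematics, Springer-Verlag, Berlin, 2000.

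[7] P. G. Gruber and J. Valdman, *Solution of one-time-step problems in elastoplasticity by a slant Newton method*, SIAM J. Sci. Comput., 31 (2009), pp. 1558–1580.

[8] A. Guerra and R. Tione, *A singular minimizer of a smooth strongly polyconvex functional in two dimensions*, arXiv:2609.32404, 2026.

[9] W. Han and B. D. Reddy, *Plasticity: mathematical theory and numerical analysis*, Springer-Verlag, New York, 1999.

[10] R. Herzog, C. Meyer, and G. Wachsmuth, *Integrability of displacement and stresses in linear and nonlinear elasticity with mixed boundary conditions*, J. Math. Anal. Appl., 382 (2011), pp. 802–813.

[11] C. Johnson, *On plasticity with hardening*, J. Math. Anal. Appl., 62 (1978), pp. 325–336.

[12] C. Mooney and O. Savin, *Some singular minimizers in low dimensions in the calculus of variations*, Arch. Ration. Mech. Anal., 221 (2016), pp. 1–22.

[13] J. J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.

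[14] J. Nečas, *Example of an irregular solution to a nonlinear elliptic system with analytic coefficients and conditions for regularity*, in Theory of Nonlinear Operators, Akademie-Verlag, Berlin, 1977, pp. 197–206.

[15] V. Šverák and X. Yan, *Non-Lipschitz minimizers of smooth uniformly convex functionals*, Proc. Natl. Acad. Sci. USA, 99 (2002), pp. 15269–15276.

[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.
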